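# A Faster Approximation Scheme for Pareto Frontiers on Tree-Structured Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning dams in a river basin means comparing portfolios under several objectives that propagate along a tree. For a fixed number $m$ of objectives and rewards between two positive constants, Wu et al. (2018) compute an $\epsilon$-approximate Pareto frontier of a network of size $n$ in time $O((n/\epsilon)^{2m})$. In the same setting, for $m\ge2$, we give a deterministic scheme that runs in time
$$\tilde O\big(n\,\epsilon^{-m}\min\{n,1/\epsilon\}^{(m-1)/2}\big)\le\tilde O\big(n\,\epsilon^{-(3m-1)/2}\big),$$
and in time $\tilde O(n/\epsilon^2)$ when $m=2$. Up to polylogarithmic factors, this is linear in $n$ and at most the square root of the earlier bound, whatever the shape of the tree. Arbitrary nonnegative rewards are allowed if an additive tolerance is accepted. The hidden factors are then polylogarithmic in the ratio of the largest reward to that tolerance as well. The scheme replaces objective vectors by smooth convex bodies, which makes the rounding error quadratic in the grid spacing.

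## 1 Introduction

A dam produces energy, but it also cuts off fish habitat and traps sediment from everything upstream. The effect of one decision therefore depends on the decisions between it and the river mouth. Wu et al. (2018) modeled this as multi-objective optimization on a tree and applied the model to the Amazon basin. Their dynamic program (DP) finds an approximate Pareto frontier, in the sense of Papadimitriou and Yannakakis (2000), with $O((n/\epsilon)^m)$ policies in time $O((n/\epsilon)^{2m})$.

Later work made this DP much faster in practice and allowed several designs per dam site (Gomes-Selman et al. 2018; Bai et al. 2023; Grimson et al. 2024). As far as we know, the published worst-case bounds for general trees still have a degree in $n$ that grows with $m$.

More is known in special cases. Wu, Sheldon, and Zilberstein (2014) optimize one objective under an exact budget in time $O(n^2/\epsilon^2)$, for bounded rewards. Henzinger et al. (2023) approximate DPs with one-dimensional monotone tables in time $\tilde O(nH^2/\epsilon^2)$ on trees of height $H$. Faster convolution methods exist for a single sum of two planar frontiers (Gokaj et al. 2026) and for knapsack (Chen et al. 2026). We address arbitrary trees, approximate every objective, and claim no improvement for those special cases.

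The main difficulty is that rounding errors build up along long paths. Lampis (2014) controls such errors by randomized rounding in DPs built from additions, whereas our paths also multiply. Tree contraction (Miller and Reif 1985) shortens paths, but a contracted path is an affine map with $2m$ parameters. Our tables stay in the $m$-dimensional objective space.

**Our contributions:** For fixed $m\ge2$ and the bounded rewards of Wu et al., we obtain the following. 1) The running time becomes nearly linear in $n$, and the exponent of $1/\epsilon$ decreases at the same time (Table 1). 2) The output has $\tilde O(\epsilon^{-(m-1)})$ policies. 3) The same bounds hold with any number of options per edge and any mix of maximized and minimized objectives. They also hold for general rewards, with an additive tolerance and polylogarithmic dependence on the range of values.

| $m$ | Wu et al. (2018) | This paper |
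|---|---|---|
| 2 | $O(n^4\epsilon^{-4})$ | $\tilde O(n\,\epsilon^{-2})$ |
| 3 | $O(n^6\epsilon^{-6})$ | $\tilde O(n\,\epsilon^{-4})$ |
| 4 | $O(n^8\epsilon^{-8})$ | $\tilde O(n\,\epsilon^{-5.5})$ |
| 6 | $O(n^{12}\epsilon^{-12})$ | $\tilde O(n\,\epsilon^{-8.5})$ |

*Table 1: Worst-case running times with bounded rewards.*

Several ingredients are borrowed. We use heavy paths (Sleator and Tarjan 1983) and the witness method of Alon and Naor (1996). Adding a smooth body and then removing it is the set version of the regularization of Lasry and Lions (1986). Related primal and dual projections underlie the max-plus finite element method (Akian, Gaubert, and Lakhoua 2008). We turn this idea into a lattice computation with two-sided guarantees, and combine it with a way to process many small decisions at once.

Section 2 states the problem. Section 3 gives the scheme and its guarantee, and Section 4 bounds its running time.

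## 2 Problem Statement

Products, quotients, absolute values and inequalities of vectors are taken coordinatewise. We write $\mathbf 1$ for the all-ones vector.

**Value Function:** Each node $u$ of a rooted tree has a reward $r_u\in[0,R]^m$. Each edge has a nonempty list of options $(a,b)$, with passage probabilities $a\in[0,1]^m$ and rewards $b\in[0,R]^m$. The size $n\ge2$ counts nodes and options. A policy $\pi$ picks one option $(a_{uv},b_{uv})$ for each edge, and
$$z_u(\pi)=r_u+\sum_{v\in\mathrm{ch}(u)}\big(b_{uv}+a_{uv}\,z_v(\pi)\big).$$
The objectives $z^1,\dots,z^m$ are the coordinates of the value at the root. Each is either maximized or minimized.

**Pareto Frontier:** We use a notion of approximation with an additive parameter $\mu\ge0$.

**Definition 1.** A policy set $S$ is an *$(\epsilon,\mu)$-frontier* if every policy $\pi$ has a counterpart $\pi'\in S$ that is worse than $\pi$ by at most $\epsilon(z^i(\pi)+\mu)$ in each objective $i$.

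The case $\mu=0$ is the usual $\epsilon$-approximation. Suppose $\epsilon\le1$ and every nonzero objective value is at least $\mu>0$. Then an $(\epsilon/2,\mu)$-frontier is an $(\epsilon,0)$-frontier. This is immediate for nonzero values. A minimized value of zero is matched by a value below $\mu$, which must be zero.

**Application to Dam Placement:** The model of Wu et al. has two options per edge. Connectivity and sediment have $b=0$, and their values are at least the root's reward. Energy and seismic risk have $a=1$, and their values are sums of dam contributions. When the node rewards of the first kind and the nonzero contributions of the second kind lie between two positive constants, we may take $R/\mu=O(1)$ and obtain a purely relative guarantee.

## 3 Dynamic Programming and Smooth Rounding

Throughout, $m\ge2$ is fixed, $0<\epsilon<1/2$ and $0<\mu\le R$. The notation $\tilde O$ hides a polynomial in $\log(nR/(\epsilon\mu))$ whose degree depends on $m$. We count arithmetic operations. If the data are binary fractions of polylogarithmic length, so are all numbers that the algorithm forms.

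**Theorem 1.** *On any tree, an $(\epsilon,\mu)$-frontier with $\tilde O(\epsilon^{-(m-1)})$ policies can be computed deterministically in time*
$$\tilde O\Big(n\cdot\min\Big\{\epsilon^{-m}\min\{n,1/\epsilon\}^{(m-1)/2},\ \ \epsilon^{-(2m-2)}\Big\}\Big).$$

The number of policies is optimal in the worst case, up to polylogarithmic factors. Take $\mu=1$ and a single edge whose options have as rewards all nonnegative integer vectors with coordinate sum $\lfloor1/(2\epsilon)\rfloor$. If all objectives are maximized and node rewards are zero, no option approximates another.

From now on we negate the minimized coordinates, so that larger is always better. Let $N$ be a power of four, and set $\delta=1/N$. Let $T$ be the least power of four with $T\ge\min\{n,N\}$, and put
$$\Gamma=\min\{N^mT^{(m-1)/2},\ N^{2m-2}\}.$$

### 3.1 From Trees to Chains

**Definition 2.** A *chain* is a sequence of $\ell=O(n)$ steps. Each step is a nonempty finite set of options $g(x)=ax+b$ with $a\in[0,1]^m$. In each coordinate, the vectors $b$ of the chain are all nonnegative or all nonpositive. A step is either an *edge step* or a *shift step*, and all options of a shift step have $a=\mathbf 1$.

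Choosing options $g_1,\dots,g_\ell$ gives $x_0=0$ and $x_t=g_t(x_{t-1})$. Let $X_t$ be the set of possible $x_t$, and let $U\ge2$ bound all their coordinates in absolute value. We pad with identity steps so that $\ell\ge2$ is a power of two. With $A_t=\prod_{j>t}a_j$, the sign condition gives
$$\sum_tA_t|b_t|=|x_\ell|,\qquad A_t|x_t|\le|x_\ell|.\tag{1}$$

**Theorem 2.** *Let $\Delta=C_m\,\delta\log^3n\,\log(UN)$, where $C_m$ is a sufficiently large constant, and suppose $\Delta\le1/4$. One can compute a list of $O(N^{m-1}\log^m(UN))$ vectors such that:*

*(a) each listed $q$ comes with a choice of options whose value is at least $q$;*

*(b) for each $x\in X_\ell$, some listed $q$ satisfies $q\ge x-\Delta(|x|+\mathbf 1)$.*

*Suppose the edge steps have $k$ options in total, and each shift step has $O(N^{m-1}\log^m(UN))$ options. Then the time is $(\ell+k)\,\Gamma\cdot\mathrm{polylog}(nUN)$.*

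**Proof of Theorem 1 from Theorem 2.** Multiply all rewards by a power of two between $n/\mu$ and $2n/\mu$. All subtree contributions are then bounded in absolute value by $V=4n^2R/\mu$.

Call a child with the largest subtree heavy and its siblings light. Every downward path has at most $\log_2n$ light edges. We process the heavy paths from the bottom of the tree upward, turning each into a chain. Starting at its leaf, each node $u$ of the path supplies:

- a shift step with the single option $r_u$;
- for each light child $v$, a shift step whose options form the list $L_v$ computed for the path with top $v$;
- an edge step for the edge above $u$, unless $u$ is the root.

Before using a list, we raise its entries to at least $0$ in maximized coordinates and at least $-V$ in minimized ones. By (a) and monotonicity, each listed vector remains below the contribution of an actual partial policy. Thus the sign condition holds, and $U=(n+1)V$ works for every chain.

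Put $\epsilon_j=(1+\Delta)^j-1$. Let $v$ be the top of a path. Suppose its subtree has $n_v$ nodes and fewer than $j$ light edges on each downward path. We claim that for every possible contribution $x$ of this subtree and the edge above it, some $q\in L_v$ satisfies
$$q\ge x-\epsilon_j(|x|+n_v\mathbf 1).$$
Replace the light contributions by listed vectors, using induction on $j$. By (1), the resulting chain value is at least $x-D$, where $D=\epsilon_{j-1}(|x|+(n_v-1)\mathbf 1)$. Since $y\mapsto y-\Delta|y|$ is increasing, (b) gives
$$q\ge x-D-\Delta(|x|+D+\mathbf 1).$$
The claim follows from $\epsilon_j=(1+\Delta)\epsilon_{j-1}+\Delta$.

Choose $N=\tilde O(1/\epsilon)$ so that $\Delta\le\epsilon/(4\log_2n+4)$. Then $\epsilon_j\le\epsilon$ at the root, and undoing the scaling gives an $(\epsilon,\mu)$-frontier. The quantities $\ell+k$ sum to $O(n)$ over all chains. Each output policy is written in time $O(n)$ by following the stored choices. ∎

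The rest of the paper proves Theorem 2.

### 3.2 Rounding with a Smooth Body

For powers of two $\theta\le h$, define the lattice
$$\Lambda(h,\theta)=h\mathbb Z^m+\theta\mathbb Z\mathbf 1.$$
It consists of *lines* in direction $\mathbf 1$, spaced about $h$ apart, with step $\theta$ along each line. A *down-set* of a lattice is a subset that contains every lattice point below one of its points. The down-set *generated* by some points is the smallest one containing them. Its *tops* in a cube are its highest points in that cube, at most one per line.

Our smooth body is
$$B=\{u\in\mathbb R^m:\ \|(u+\mathbf 1)_+\|_2\le1\},$$
where $(\cdot)_+$ is the positive part. It consists of everything below the unit ball centered at $-\mathbf 1$. It is convex, is closed downward, contains $-\mathbf 1$, and lies in the nonpositive orthant. Convexity gives $\rho B+\rho'B=(\rho+\rho')B$ for $\rho,\rho'>0$.

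**Proposition 1 (Locality).** *The down-set $(o+\rho B)\cap\Lambda(h,\theta)$ is generated by its points in $o+[-\rho-h,0]^m$.*

**Proof.** If coordinate $i$ of a point is below $o_i-\rho-h$, raise it by a multiple of $h$ into $[o_i-\rho-h,\,o_i-\rho)$. This does not affect membership in $o+\rho B$. ∎

The next proposition is the source of the speedup. Passing through a lattice point costs about $h^2/\rho$, where ordinary rounding would cost $h$.

**Proposition 2 (Splitting).** *Let $\rho_1,\rho_2\ge\rho>0$ and $\lambda\ge\theta+mh^2/\rho$. For every*
$$y\in o_1+o_2+(\rho_1+\rho_2)B-\lambda\mathbf 1,$$
*there is $w\in\Lambda(h,\theta)$ with $w\in o_1+\rho_1B$ and $y-w\in o_2+\rho_2B$.*

**Proof.** There is a Euclidean unit vector $\nu\ge0$ with
$$y\le o_1+o_2+(\rho_1+\rho_2)(\nu-\mathbf 1)-\lambda\mathbf 1.$$
Let $w^*=o_1+\rho_1(\nu-\mathbf 1)$. Choose $v_0$ with $\|v_0\|_\infty\le h/2$ and $w^*+v_0\in h\mathbb Z^m$. Set
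$$v=v_0-\frac{\langle\nu,v_0\rangle}{\langle\nu,\mathbf 1\rangle}\mathbf 1.$$
Then $v\perp\nu$ and $\|v\|_\infty\le h$.

Put $\eta=mh^2/(2\rho)$. By orthogonality, each vector $f=\rho_j\nu\pm v$ has Euclidean norm at most $\sqrt{\rho_j^2+mh^2}\le\rho_j+\eta$. Hence $f-\eta\mathbf 1\le\frac{\rho_j}{\rho_j+\eta}f$, and the right side has norm at most $\rho_j$. It follows that
$$\rho_j(\nu-\mathbf 1)\pm v-\eta\mathbf 1\in\rho_jB.\tag{2}$$

Choose $s\in[\eta,\eta+\theta)$ so that $w=w^*+v-s\mathbf 1$ is a lattice point. By (2), $w\in o_1+\rho_1B$. Since $s-\lambda\le-\eta$, we also have $y-w\le o_2+\rho_2(\nu-\mathbf 1)-v-\eta\mathbf 1$, and (2) applies again. ∎

### 3.3 Scales and Blocks of Small Options

A *scale* is a vector $Z$ whose entries are powers of two in $[1,4U^2N]$ or $\infty$. There are $O(\log^m(UN))$ scales. In scale $Z$ we represent $x$ by $x/Z$, with $x_i/\infty=0$. An option acts by $y\mapsto ay+b/Z$ on the finite coordinates and as the identity on the others. It thus sends $x/Z$ to $g(x)/Z$.

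For this subsection, fix a scale and write $g(y)=ay+b$ for a scaled option. Its *size* is
$$|g|=\|b\|_\infty+3\|\mathbf 1-a\|_\infty.$$
Let $\Omega=[-2,2]^m$. Near a *corner* $\zeta\in\delta\mathbb Z^m\cap\Omega$, the option acts almost as the translation by
$$\tau_\zeta(g)=b-(\mathbf 1-a)(\zeta+\delta\mathbf 1).$$
Note that $\|\tau_\zeta(g)\|_\infty\le|g|$. For a sequence $\gamma$ of options of consecutive steps, define $|\gamma|$ and $\tau_\zeta(\gamma)$ by summation, and let $G_\gamma$ be the composed map.

**Proposition 3.** *Suppose $\gamma$ is a single option or $|\gamma|\le\delta$. If $c\le\zeta$, then $G_\gamma(c)\ge c+\tau_\zeta(\gamma)$. If moreover $c\ge\zeta-\delta\mathbf 1$, then $G_\gamma(c)\le c+\tau_\zeta(\gamma)+\delta|\gamma|\mathbf 1$.*

**Proof.** Write $\gamma=(g_1,g_2,\dots)$ and $c_j=c+\sum_{i\le j}\tau_\zeta(g_i)$. For each option $g_j$ we have $\|c_{j-1}-c\|_\infty\le\delta$ and
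$$g_j(c_{j-1})-c_j=(\mathbf 1-a_j)(\zeta+\delta\mathbf 1-c_{j-1}).$$
This is nonnegative under the first hypothesis, and at most $\delta|g_j|\mathbf 1$ under both. Options are monotone with slopes at most one, so both claims follow by induction. ∎

We now summarize all small option sequences on a dyadic interval of steps.

**Proposition 4.** *For a corner $\zeta$ and a dyadic interval $I$, the construction below gives a down-set $K$ of $\Lambda(\delta^{3/2},\delta^2)$ with the following properties, where $\kappa=O(\delta^2\log^2n)$.*

*(i) Every point of $K$ lies in $\tau_\zeta(\gamma)+\delta B$ for some sequence $\gamma$ on $I$ with $|\gamma|\le\delta$.*

*(ii) For every sequence $\gamma$ on $I$ with $|\gamma|\le\delta/2$, the set $K$ contains all lattice points of $\tau_\zeta(\gamma)+\delta B-\kappa\mathbf 1$.*

**Proof.** Each subinterval receives a body whose radius is roughly its share of the size. Errors will be proportional to radii, and radii add.

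Let $J$ be the least power of two with $J\ge4\log_2\ell$. A *radius* is a number $\rho=ju$, where $j$ is an integer, $J\le j<2J$, and the *unit* $u$ is a power of two. Its lattice is
$$\Lambda^\rho=\Lambda(Ju\sqrt\delta,\ Ju\delta).$$
A *split* of $\rho$ writes it as $\rho_1+\rho_2$ with both parts positive multiples of $u$. The parts are again radii, and $\Lambda^\rho\subseteq\Lambda^{\rho_j}$.

Define down-sets $K(I,\rho)$ of $\Lambda^\rho$ recursively.

- For a single step, take all lattice points in the sets $\tau_\zeta(g)+\rho B$ with $|g|\le\rho$.
- For an interval with halves $I_1,I_2$, take the down-set generated by the sums $k_1+k_2$, over all splits and all $k_j\in K(I_j,\rho_j)\cap\Lambda^\rho\cap[-4\rho,4\rho]^m$.

Set $K=K(I,\delta)$. By induction, each point of $K(I,\rho)$ lies in $\tau_\zeta(\gamma)+\rho B$ for some $\gamma$ with $|\gamma|\le\rho$. This proves (i).

For (ii), put $\beta=(mJ+1)\delta$. The bound on $\Delta$ ensures $\beta\log_2\ell\le1$. We show that if $|I|=2^d$ and $|\gamma|\le(1-2/J)^d\rho$, then
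$$\big(\tau_\zeta(\gamma)+\rho B-d\beta\rho\mathbf 1\big)\cap\Lambda^\rho\subseteq K(I,\rho).\tag{3}$$
The case $d=0$ is the definition.

For $d\ge1$, let $\gamma_1,\gamma_2$ be the halves of $\gamma$, and put $s_j=|\gamma_j|/(1-2/J)^{d-1}$. Then $s_1+s_2\le\rho-2u$. Taking $\rho_1$ to be the least multiple of $u$ exceeding $s_1$ gives a split with $\rho_j\ge s_j$ for both $j$.

Let $y$ belong to the left side of (3). Apply Proposition 2 with
$$o_j=\tau_\zeta(\gamma_j)-(d-1)\beta\rho_j\mathbf 1,\qquad\lambda=\beta\rho.$$
This is allowed because $\rho_j\ge u$ and $Ju\delta+m(Ju)^2\delta/u\le\beta\rho$. We obtain $y=k_1+k_2$ with $k_j\in(o_j+\rho_jB)\cap\Lambda^\rho$. Since $\|o_j\|_\infty\le2\rho$, Proposition 1 lets us raise each $k_j$ within this set into $[-4\rho,4\rho]^m$. By induction the raised point lies in $K(I_j,\rho_j)$, which proves (3).

Finally, $(1-2/J)^d\ge1/2$. So (ii) holds with $\kappa=\beta\delta\log_2\ell$. ∎

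### 3.4 The Rounded Dynamic Program

A *class* is a power of four $\sigma\in[1/T,1]$. Put
$$\Lambda_\sigma=\Lambda(\delta\sqrt\sigma,\ \delta\sigma),\qquad\lambda_\sigma=(m+1)\delta\sigma,\qquad\Lambda=\Lambda_{1/T}.$$
Then $\delta\mathbb Z^m\subseteq\Lambda_\sigma\subseteq\Lambda$. Proposition 2 applies to $\Lambda_\sigma$ with $\rho_1=\rho_2=\delta$ and $\lambda=\lambda_\sigma$.

For each time $t$ and scale $Z$, the DP keeps a down-set $P_{t,Z}$ of $\Lambda$. The table $P_{0,Z}$ is generated by $0$. Each later table is generated by the points contributed to it that lie in $\Omega$. Tops of tables are always taken in $\Omega$. Contributions come from moves and from rescalings.

**Moves:** A move goes from time $t$ to a later time $t'$ within one scale. It has a class $\sigma$ and, for each corner $\zeta$, a *kernel* $K_\zeta\subseteq\Lambda_\sigma$. There are three kinds.

1. *Edge moves.* There is one for each option $g$ of an edge step with $|g|\le4$. Its class is $1/T$, and $K_\zeta=(\tau_\zeta(g)+\delta B)\cap\Lambda$. It *serves* $g$.
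2. *Shift moves.* There is one for each shift step and each class $\sigma$. It serves the options with $|g|\le\sigma$. Its kernel is the union of the sets $(\tau_\zeta(g)+\delta B)\cap\Lambda_\sigma$ over these options, and does not depend on $\zeta$.
3. *Block moves*, used only if $T=N$. There is one for each dyadic interval. Its class is $\delta$, and its kernels come from Proposition 4. It serves the sequences of size at most $\delta/2$.

Set $\kappa=0$ for the first two kinds. Let $\zeta(p)$ denote $p$ rounded up to $\delta\mathbb Z^m$.

A move first adds its kernels. It forms the down-set $Q$ of $\Lambda_\sigma$ generated by
$$\{p+k:\ p\text{ a top of }P_{t,Z}\cap\Lambda_\sigma,\ k\in K_{\zeta(p)}\}.\tag{4}$$
It then removes the copy of $\delta B$ that the kernels introduced, by forming
$$E=\{p\in\Lambda\cap\Omega:\ (p+\delta B)\cap\Lambda_\sigma\subseteq Q\}.\tag{5}$$
It contributes $E-\lambda_\sigma\mathbf 1$ to $P_{t',Z}$.

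**Rescalings:** Let $\mathrm{lift}_Z(p)$ have coordinate $Z_i(p_i-2\delta)$ where $Z_i$ is finite, and $-U$ elsewhere. Consider an edge step $t+1$, one of its unscaled options $g$, two scales $Z,Z'$, and a top $p$ of $P_{t,Z}$. For each such choice, contribute to $P_{t+1,Z'}$ the point
$$\min\{g(\mathrm{lift}_Z(p))/Z',\ \mathbf 1\},$$
rounded down to $\delta\mathbb Z^m$.

**Output:** List $\mathrm{lift}_Z(p)$ for every scale $Z$ and every top $p$ of $P_{\ell,Z}$ whose line meets $\delta\mathbb Z^m$. There are $O(N^{m-1})$ such lines through $\Omega$, so the list has the size claimed in Theorem 2.

### 3.5 The Approximation Guarantee

We first show that the tables never promise too much.

**Proposition 5.** *If $p\in P_{t,Z}$ and $c\in p+2\delta B$, then $x/Z\ge c$ for some $x\in X_t$. In particular, some $x\in X_t$ satisfies $x\ge\mathrm{lift}_Z(p)$.*

**Proof.** The second statement follows from the first with $c=p-2\delta\mathbf 1$. For the first, we use induction on time and may assume that $p$ is a generator. Note that $c\le p$. This settles time $0$. Together with the second statement at the previous time, it also settles a generator contributed by a rescaling.

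Otherwise $p+\lambda_\sigma\mathbf 1\in E$ for some move. Proposition 2 gives
$$w\in(p+\lambda_\sigma\mathbf 1+\delta B)\cap\Lambda_\sigma\quad\text{with}\quad c-w\in\delta B.$$
By (5), $w\in Q$. Hence $w\le p_0+k$ for a top $p_0$ and a kernel point $k$ as in (4). Put $\zeta=\zeta(p_0)$. We have $k\in\tau_\zeta(\gamma)+\delta B$, where $\gamma$ is a single option or has size at most $\delta$. Therefore
$$c_0:=c-\tau_\zeta(\gamma)\in p_0+2\delta B.$$
By induction, some reachable scaled value at the start of the move is at least $c_0$. Since $c_0\le p_0\le\zeta$, Proposition 3 gives $G_\gamma(c_0)\ge c$. Appending $\gamma$ finishes the proof. ∎

Say that a table *covers* a real point $\xi$ if it contains $(\xi+\delta B)\cap\Lambda$.

**Proposition 6.** *Suppose $P_{t,Z}$ covers $\xi$, and a move from $t$ to $t'$ serves $\gamma$. Let*
$$\xi'=G_\gamma(\xi)-(2\lambda_\sigma+\delta|\gamma|+\kappa)\mathbf 1.$$
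*If $\xi,\xi'\in[-3/2,1]^m$, then $P_{t',Z}$ covers $\xi'$.*

**Proof.** Put $\xi''=\xi'+\lambda_\sigma\mathbf 1$. We first show that every $y\in(\xi''+2\delta B)\cap\Lambda_\sigma$ lies in $Q$. Proposition 2 gives $w\in(\xi+\delta B)\cap\Lambda_\sigma$ with
$$y\in w+G_\gamma(\xi)-\xi+\delta B-(\delta|\gamma|+\kappa)\mathbf 1.$$
By Proposition 1 and the covering hypothesis, some top $p$ of $P_{t,Z}\cap\Lambda_\sigma$ satisfies $p\ge w$. The map $G_\gamma$ has slopes in $[0,1]$, and $w\le\xi$. Using Proposition 3 in the last step, we get
$$w+G_\gamma(\xi)-\xi\le G_\gamma(w)\le G_\gamma(p)\le p+\tau_{\zeta(p)}(\gamma)+\delta|\gamma|\mathbf 1.$$
So $y-p$ is a point of $\Lambda_\sigma$ in $\tau_{\zeta(p)}(\gamma)+\delta B-\kappa\mathbf 1$. It belongs to the kernel, and thus $y\in Q$.

Since $\delta B+\delta B=2\delta B$, the set $E$ contains $(\xi''+\delta B)\cap\Lambda\cap\Omega$. The generators of $(\xi'+\delta B)\cap\Lambda$ given by Proposition 1 lie in $\Omega$. So do their translates by the lattice vector $\lambda_\sigma\mathbf 1$. These generators are therefore all contributed to $P_{t',Z}$. ∎

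**Proposition 7.** *The output satisfies part (b) of Theorem 2.*

**Proof.** Fix a choice of options with values $x_t$, and let $W=|x_\ell|+\mathbf 1$.

*Phases.* Define a scale $Z_t$ as follows. If $A_t^i<\delta/U$, put $Z_t^i=\infty$. Otherwise let $Z_t^i$ be the power of two in $[W^i/A_t^i,\ 2W^i/A_t^i)$. By (1), $|x_t/Z_t|\le\mathbf 1$.

Each coordinate of $Z_t$ is nonincreasing in $t$. Time thus divides into $O(\log(UN))$ *phases* of constant scale, and consecutive phases are joined by edge steps.

Consider the steps inside one phase. In a finite coordinate, the product of their slopes exceeds $1/2$, so $\sum(1-a_t^i)\le\ln2$. By (1), also $\sum|b_t^i|/Z^i\le1$. Hence the chosen options have total size at most $4m$. Each has size at most $4$, and at most $1$ if it belongs to a shift step.

*Measuring the loss.* Let $\omega_t^i=A_t^iZ_t^i/W^i\in[1,2)$ in finite coordinates, and $\omega_t^i=1$ in the others. Say that time $t$ is *tracked with loss $e$* if $P_{t,Z_t}$ covers a point $\xi$ with
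$$0\le\omega_t\,(x_t/Z_t-\xi)\le e\mathbf 1.$$
Time $0$ is tracked with loss $0$. Whenever $e\le1/2$, this inequality forces $\xi\in[-3/2,1]^m$. All loss bounds below stay under $1/2$, so the range condition of Proposition 6 holds throughout.

*Inside a phase.* Suppose a move from $t$ to $t'$ serves the chosen options $\gamma$. The product of $\omega_{t'}$ and the slope of $G_\gamma$ equals $\omega_t$, so the earlier loss carries over unchanged. By Proposition 6, the move adds at most
$$2(2\lambda_\sigma+\delta|\gamma|+\kappa).$$

A single option $g$ is served by its edge move, or by the shift move of the least class $\sigma\ge|g|$. Either adds $O(\delta|g|+\delta/T)$. If $T<N$, then $T\ge n$, and we serve every step singly. The phase then adds $O(\delta)$.

If $T=N$, repeatedly take the longest run of total size at most $\delta/2$, possibly empty, followed by one more step if any remains. Each round except the last uses size greater than $\delta/2$, so there are $O(N)$ rounds. We serve the extra steps singly, which adds $O(\delta)$ in total. Each run splits into $O(\log n)$ dyadic intervals, and each of their block moves adds $O(\delta^2\log^2n)$.

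In both cases, a phase adds $O(\delta\log^3n)$.

*Between phases.* Suppose time $t$ is tracked with loss $e$. The table contains a point of $\delta\mathbb Z^m$ between $\xi-2\delta\mathbf 1$ and $\xi-\delta\mathbf 1$. The top $p$ on its line satisfies
$$A_t\big(x_t-\mathrm{lift}_{Z_t}(p)\big)\le(e+8\delta)W.\tag{6}$$
In finite coordinates this follows from $\omega_t^i<2$. In the others, the left side is at most $(\delta/U)\cdot2U$.

Applying $g_{t+1}$ to both vectors and replacing $A_t$ by $A_{t+1}$ leaves the left side of (6) unchanged. Let $p'$ be the point contributed by the rescaling from $Z_t$ to $Z_{t+1}$ with this option. Then $\xi'=\min\{p',\,x_{t+1}/Z_{t+1}\}$ satisfies the tracking inequality with loss $e+10\delta$. Since $\xi'\le p'\le\mathbf 1$, the point $p'$ lies in $\Omega$ and is kept. The table covers $\xi'$ because $B$ is nonpositive.

*The end of the chain.* Time $\ell$ is tracked with loss $e=O(\delta\log^3n\log(UN))$. For $C_m$ large enough, $e+8\delta\le\Delta\le1/4$. As $A_\ell=\mathbf 1$, inequality (6) at time $\ell$ exhibits the required listed vector. ∎

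## 4 Running Time

We use two routines on a lattice $\Lambda(h,\theta)$. A cube of side $s\ge h$ meets $O((s/h)^{m-1})$ lines, with $O(s/\theta)$ points on each.

**Computing Tops:** Given generators in a cube, we can find all tops in time nearly linear in the number of generators and lines. Indeed, every nonnegative lattice vector is a nonnegative integer combination of $\theta\mathbf 1$ and the coordinate vectors $he_1,\dots,he_m$. It suffices to keep the highest generator on each line and then sweep once in each direction $-he_i$. Each top retains a pointer to a generator above it.

**Computing Sumsets:** The following is the argument of Alon and Naor (1996), written out for sumsets.

**Proposition 8.** *Let $F_1,F_2$ be lattice sets, each inside a cube of side $s\ge h$, and let $D=(s/h)^{m-1}s/\theta$. Then $F_1+F_2$, with one representation of each element, can be found deterministically in time $O(D\,\mathrm{polylog}(2D))$.*

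**Proof.** Use the integer coordinates $(x_i-x_m)/h$ for $i<m$, and $x_m/\theta$. A mixed-radix encoding reduces the problem to positive integers of size $O(D)$. Let $S_y=\{f\in F_1:y-f\in F_2\}$. For any $F\subseteq F_1$, two fast convolutions give the cardinality and the sum of $S_y\cap F$ for all $y$.

Let $k=C\log(2D)$ for a large constant $C$. If $1\le|S_y\cap F|\le k$, some residue class modulo one of the first $O(k\log(2D))$ primes isolates an element. Trying all these classes resolves every such $y$.

Small-bias spaces (Naor and Naor 1993) give an explicit family of polylogarithmically many sign functions $\chi$ for which the average of $\chi(f)\chi(f')$ is at most $1/k$ whenever $f\ne f'$. For a set $S$ with $|S|>k$, the average of $(\sum_{f\in S}\chi(f))^2$ is at most $2|S|^2/k$. So all but an $8/k$ fraction of the functions *balance* $S$, meaning that they equal $1$ on between a quarter and three quarters of it.

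Start with $F=F_1$ and all unresolved sums active. In each round, resolve the active sums with $|S_y\cap F|\le k$. Then find, by trying all of them, a function $\chi$ that balances $S_y\cap F$ for all but an $8/k$ fraction of the remaining active sums. Deactivate the exceptions and restrict $F$ to $\chi=1$.

After $O(\log(2D))$ rounds nothing is active, and at least half of the sums are resolved. Repeating the procedure $O(\log(2D))$ times resolves them all. ∎

**Proposition 9.** *The DP and the recovery of the option choices take the time stated in Theorem 2.*

**Proof.** In this proof $\tilde O$ hides powers of $\log(nUN)$. Let $M=(N\sqrt T)^{m-1}$. The cube $[-8,8]^m$ meets $O(M)$ lines of $\Lambda$, and $\Gamma=\min\{MN,N^{2m-2}\}\ge M$. Each set $Q$ is generated within this cube, so we store its tops there. Kernels are stored with at most one generator per line.

*Forming $Q$.* Let $s=\sigma$ for a shift move, and $s=\delta$ otherwise. Write $h=\delta\sqrt\sigma$ and $\theta=\delta\sigma$. Then $s\le\sigma$ and $s/\theta\le N$. Divide $\Omega$ into half-open grid cubes of side $s$. The tops in one cube share a kernel, which is generated within a cube of side $O(s)$.

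Two tops $p,p'$ cannot satisfy $p'\ge p+\theta\mathbf 1$. Hence each diagonal row of grid cubes has at most two cubes containing tops, and only $O(s^{-(m-1)})$ cubes matter. Applying Proposition 8 in each costs
$$\tilde O\big(h^{-(m-1)}s/\theta\big)=\tilde O(MN)$$
in total. Alternatively, pairing all tops with all generators of their kernels costs $O((s/h^2)^{m-1})=O(N^{2m-2})$.

*Forming $E$.* Consider the grid cube of side $\delta$ with upper corner $\zeta$. If $\zeta\in Q$, all its points pass the test (5). If $\zeta-2\delta\mathbf 1\notin Q$, they all fail. These checks cost $O(N^m)=O(MN)$ and leave at most two cubes undecided in each diagonal row.

In an undecided cube, Proposition 1 shows that $p$ fails exactly when $p=y-u$ for some
$$y\in(\Lambda_\sigma\setminus Q)\cap(\zeta+[-3\delta,0]^m),\qquad u\in\delta B\cap\Lambda\cap[-2\delta,0]^m.$$
This is one sumset with $D=O(T^{(m+1)/2})$. The total cost is $\tilde O(N^{m-1}T^{(m+1)/2})=\tilde O(MN)$.

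Alternatively, use binary search on each of the $O(M)$ lines. Each test inspects $O(T^{(m-1)/2})$ nearby lines of $\Lambda_\sigma$. The total is $\tilde O((NT)^{m-1})=\tilde O(N^{2m-2})$.

*Edge and shift kernels.* One translated body is generated on $O(T^{(m-1)/2})$ lines. An edge move needs one body for each of $O(N^{m-1})$ occupied corners. A shift move needs one for each of $\tilde O(N^{m-1})$ options. Both cost $\tilde O(M)$.

*Block kernels.* Here $T=N$. The radii reached from $\delta$ lie between $\delta(2J)^{-\log_2\ell}$ and $\delta$. So there are only polylogarithmically many radii and splits.

For a single step, each option and radius costs $\tilde O(N^{(m-1)/2})$. The sets for a shift step do not depend on the corner and are computed once. Those for an edge step are computed at $O(N^{m-1})$ corners. This is $\tilde O(M)$ per shift step or edge option in the block.

In a merge, the lattice of each half is at most $J$ times finer than that of the parent. Reading the halves therefore costs $\tilde O(N^{(m-1)/2})$. Their sum costs $\tilde O(N^{(m+1)/2})$ by Proposition 8, or $O(N^{m-1})$ by pairing tops. Over all occupied corners, a merge costs $\tilde O(\Gamma)$.

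A block on $I$ has fewer than $|I|$ merged intervals, and each step lies in $O(\log n)$ blocks. All block kernels thus cost $\tilde O((\ell+k)\Gamma)$.

*Total for the tables.* Over all scales there are $\tilde O(\ell+k)$ moves. The rescalings cost $\tilde O(kM)$. The tables are therefore built in time $\tilde O((\ell+k)\Gamma)$.

*Recovery.* For each listed vector, follow the proof of Proposition 5 backward. Stored pointers and representations lead from tops to generators, from sums to summands, and from kernel points to option sequences.

Only the point $w$ requires a search. First raise the coordinates of $c$ to at least those of $p-2\delta\mathbf 1$, which keeps $c\in p+2\delta B$. The point $w$ in that proof then satisfies $c\le w\le p+\lambda_\sigma\mathbf 1$, so it lies on one of $O(T^{(m-1)/2})$ lines. The top $w'$ of $Q$ on that line also satisfies $c-w'\in\delta B$, which is all the argument needs. Scanning these lines finds such a top.

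One recovery costs $\tilde O(\ell\,T^{(m-1)/2})$, and all of them together cost $\tilde O(\ell M)$. ∎

Propositions 5, 7 and 9 prove Theorem 2, and hence Theorem 1.

## 5 Conclusions

For fixed $m\ge2$ and bounded rewards, the Pareto frontier of any tree-structured network can be $\epsilon$-approximated deterministically in time $\tilde O(n\,\epsilon^{-(3m-1)/2})$, and in time $\tilde O(n/\epsilon^2)$ for two objectives. General rewards are covered with an additive tolerance. These results are asymptotic: the polylogarithmic factors are large, and we have not implemented the scheme. The size of the frontier forces an exponent of at least $m-1$ on $1/\epsilon$ in the number of policies. Whether time $\tilde O(n\,\epsilon^{-(m-1)})$ is attainable remains open.
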